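# PRIVATE TRAINING ON REWEIGHTED DATA: A SECRET SAMPLING FRAMEWORK FOR ARBITRARY FAIRNESS CRITERIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resampling the training data is a standard way to make a model fair. It conflicts with differential privacy (DP), because one private record may change every sampling probability. We show that the probabilities can be chosen safely and kept secret, for any fairness criterion on the training distribution. Suppose that $n$ records have a reweighting that meets the criterion and raises no weight by more than a factor $\kappa$. We construct samplers that draw $N$ records so that every $(1,\delta)$-DP learner run on the draws is $(\epsilon,2\delta)$-DP with respect to the original data. For convex criteria, the sampling distribution is within total variation distance $\alpha$ of a fair one, and $N$ can be of order $\alpha\epsilon^2n/\kappa$, up to logarithms of $\kappa$ and $1/\delta$. This is optimal up to those logarithms when $\kappa\ge2$, $\alpha\ge\kappa/n$, and $\alpha,\epsilon,\delta/\epsilon^2$ are small. For arbitrary criteria, $N$ can be of order $n^{1/4}$ with the other parameters fixed, and the draws are close in distribution to an i.i.d. sample from a random, nearly fair reweighting. This second sampler is not computationally efficient. No bound depends on the model dimension, the number of groups, or the complexity of the criterion.

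## 1 INTRODUCTION

Differential privacy (Dwork et al., 2006) protects the individuals in a training set, and DP-SGD (Abadi et al., 2016) makes it available for deep models. Its cost in accuracy falls unevenly on different groups (Bagdasaryan et al., 2019).

Without privacy, a common remedy is to reweight the data and leave the learner unchanged (Kamiran & Calders, 2012). The Fair Differential Privacy Gradient (FDPG) framework (Anonymous) brings this remedy to private training. It releases two noisy statistics per group, derives sampling probabilities from them, and calibrates the noise to the largest probability.

That analysis takes the probabilities of all other records to be the same on neighboring datasets, so whatever determines them must first be made public. This is workable for a few groups. It does not extend to criteria that need a separate weight for each record. Simply hiding the weights is unsafe, since the trained model can reveal how the data were selected (Debenedetti et al., 2024).

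We therefore ask three questions:

*How much do secret sampling probabilities leak? How many fair samples can a private dataset supply? Can every fairness criterion be enforced by sampling while the learner stays private?*

Our contributions are as follows. Throughout, no probability exceeds $\kappa/n$, and each release of the learner is $(1,\delta)$-DP in the records it receives.

- We bound the leakage by the Hellinger sensitivity of the sampling distribution. The bound grows as $\sqrt N$ in the number of draws (Theorem 1).
- For convex criteria, we determine the worst-case number of safe draws. It is $\alpha\epsilon^2n/\kappa$ up to logarithms, in the parameter range stated in the abstract (Theorems 2 and 3).
- Our main result removes convexity. With polynomially more data and unlimited computation, any criterion can be enforced approximately on the distribution of the draws (Theorem 4). The tool is an exponential mechanism whose error depends on the number of draws and not on the number of weights being chosen.
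- As an application, sampling probabilities that nearly minimize the privacy cost gap of any given DP learner can be chosen privately. This holds for any number of overlapping groups, provided the dataset and the groups are polynomially larger than the learner's sample (Corollary 2).

## 2 RELATED WORK

**Sampling and DP:** Amplification by subsampling is usually proved for data-independent sampling (Balle et al., 2018). Fay et al. (2023) allow a record's probability to depend on that record. Wei et al. (2022), Cairney-Leeming et al. (2026) and FDPG adapt the probabilities through privately released statistics. Bun et al. (2022) show that data-dependent survey designs can weaken privacy, and Hu et al. (2024) bound the cost of non-private preprocessing of bounded sensitivity.

Weights that are stable in total variation are known for boosting (Bun et al., 2020) and for pairwise predicates (Tsfadia et al., 2022). Kothari et al. (2022) stabilize a convex program over weights with a strongly convex potential, and Theorem 3 uses their idea. It gives total variation sensitivity of order $n^{-1/2}$, for which the standard analysis (Karwa & Vadhan, 2018) permits about $\sqrt n$ draws. Theorem 1 raises this to order $n$. We know of no earlier guarantee for arbitrary criteria.

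**Reweighting and Fairness:** Non-private methods impose convex constraints through maximum entropy (Celis et al., 2020), or nonconvex ones such as conditional independence (Salimi et al., 2019). Zhou & Bassily (2024) minimize the worst-group risk privately for convex losses. We make no assumption on the loss or the model.

**Techniques:** Splitting a likelihood ratio into a bounded part and a remainder is due to Canonne et al. (2019). Our general sampler adapts the exponential mechanism (McSherry & Talwar, 2007). Its matching argument comes from the construction of Haar measure by Hall's theorem (Milman & Schechtman, 1986). Its counting argument uses the pinning method (Montanari, 2008; Raghavendra & Tan, 2012), which Blanc & Valiant (2025) applied to subsamples of corrupted data.

## 3 PRELIMINARY

A dataset $D=(z_1,\dots,z_n)$ has entries in a countable set $\mathcal Z$. Neighboring datasets differ in one entry. Throughout, $\alpha,\epsilon\in(0,1]$, $\delta\in(0,1/2]$, $\kappa\ge1$, and
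$$\ell=\ln(e\kappa),\qquad \Lambda=\ln(2/\delta),\qquad B=\alpha/(2\ell).$$

**Definition 1 (Differential Privacy (Dwork et al., 2006))** Two random variables are $(\epsilon,\delta)$-indistinguishable if each gives every event at most $e^\epsilon$ times the probability that the other gives it, plus $\delta$. A mechanism is $(\epsilon,\delta)$-DP if its outputs on neighboring inputs are $(\epsilon,\delta)$-indistinguishable.

The Hellinger distance is defined by $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. It is a metric, and it does not increase when a map is applied to both distributions. We use the standard inequalities $H^2\le2\,\mathrm{TV}$, $H^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le\mathrm{KL}/2$.

Let $U$ be the set of probability vectors on $[n]$ with all entries at most $\kappa/n$. It includes the uniform distribution on any $n/\kappa$ or more records. For $u\in U$, let $P_{u,D}$ be the law of $z_i$ when $i\sim u$, and let $u^N$ be the law of $N$ independent indices. Put $\Omega(u)=\sum_iu_i\ln(nu_i)\in[0,\ln\kappa]$. For neighbors $D,D'$ we have $\mathrm{TV}(P_{u,D},P_{u,D'})\le\kappa/n$, so
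$$H(P_{u,D},P_{u',D'})\le H(u,u')+\sqrt{2\kappa/n}.\tag{1}$$

**Definition 2 (Training Procedure)** A training procedure with $N$ draws runs in rounds whose fixed batch sizes sum to $N$. In each round it receives a fresh i.i.d. batch from a source distribution, releases the output of a $(1,\delta)$-DP mechanism on that batch, and discards the batch. The mechanism and the source may depend on earlier releases.

With one round, this covers resampling once and then running any $(1,\delta)$-DP learner, such as DP-SGD for many epochs.

**Definition 3 (Safe Sampler)** A sampler is a possibly randomized map from $D$ to $u\in U$. Its output is never released. It is $(\epsilon,\delta)$-safe for $N$ draws if every training procedure with $N$ draws from $P_{u,D}$ is $(\epsilon,2\delta)$-DP as a function of $D$.

**Definition 4 (Score and Criterion)** A score assigns a bounded function $s_D:U\to\mathbb R$ to each dataset. It has sensitivity $\Delta$ if $|s_D(u)-s_{D'}(u)|\le\Delta$ for all $u$ and all neighbors. We always take $\Delta\ge\kappa/n$. A criterion is any nonempty set $\mathcal C$ of distributions on $\mathcal Z$, fixed independently of $D$. Its score is
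$$s_D(u)=\inf_{Q\in\mathcal C}\mathrm{TV}(P_{u,D},Q).\tag{2}$$
We call $D$ feasible if $P_{u,D}\in\mathcal C$ for some $u\in U$.

The score (2) is continuous and has sensitivity $\kappa/n$ for every $\mathcal C$. It is convex when $\mathcal C$ is convex. Its minimizers can nevertheless change completely when one record changes.

## 4 PRIVACY IMPACT OF SECRET SAMPLING

In this section, we bound what secret probabilities leak, and then show that some leakage is unavoidable.

### 4.1 THEORETICAL ANALYSIS OF THE LEAKAGE

**Theorem 1 (Hellinger Accounting)** *Run a training procedure with $N$ draws once with sources $P_t$ and once with sources $Q_t$. Suppose that in every round $t$, and after every history of releases,*
$$H^2(P_t,Q_t)\le\frac{\epsilon^2}{121\,N\Lambda}.$$
*Then the two sequences of releases are $(\epsilon,\delta)$-indistinguishable.*

The proof is in Appendix A.1. The randomness of sampling hides small relative changes in probability. Large relative changes carry little total mass, and the privacy of the learner hides them.

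**Remark 1** Suppose that replacing a record changes each probability by a factor of at most $e^\gamma$, with $11\gamma\sqrt{N\Lambda}\le1$. Then $H(u,u')\le\gamma$. Change the probabilities first and the record second. A guarantee $(\epsilon',\delta')$ that holds for public probabilities then becomes $(\epsilon'+11\gamma\sqrt{N\Lambda},\,\delta+e\delta')$ for secret ones.

### 4.2 THEORETICAL ANALYSIS OF THE LIMIT

**Theorem 2 (Limit on Safe Draws)** *Let $\kappa\ge2$, $\kappa/n\le\alpha\le1/6400$, $\epsilon\le1/5$ and $\delta\le\epsilon^2/8$. There is a convex criterion on a finite set $\mathcal Z$ with the following property. If a sampler is $(\epsilon,\delta)$-safe for $N$ draws and has $\mathbb E\,s_D(u)\le\alpha$ on every feasible dataset, then*
$$N\le5\cdot10^6\,\alpha\epsilon^2n/\kappa.$$

The proof is in Appendix A.2.

**Remark 2** With fixed public probabilities in $U$, order $\epsilon n/\kappa$ draws are safe, by Step 2 of Appendix A.1. Theorem 2 gives a limit that is smaller by a factor of order $\alpha\epsilon$. An accountant that uses only the largest probability is therefore invalid for general secret probabilities.

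## 5 ENFORCING FAIRNESS BY SECRET SAMPLING

The framework has two samplers. Both prefer weights that are spread out, as measured by $\Omega$.

### 5.1 SAMPLING MECHANISM FOR CONVEX CRITERIA

**Theorem 3 (Convex Scores)** *Let $s_D$ be continuous and convex, with sensitivity $\Delta$. The sampler $u_D=\arg\min_{u\in U}\{s_D(u)+B\Omega(u)\}$ satisfies $s_D(u_D)\le\min s_D+\alpha$. It is $(\epsilon,\delta)$-safe for*
$$N\le\frac{\alpha\epsilon^2}{1500\,\ell\Lambda\Delta}$$
*draws. The same privacy guarantee holds if such a score is chosen anew in each round from the earlier releases.*

The proof is in Appendix A.3.

**Remark 3** For a convex criterion, $\Delta=\kappa/n$, so Theorem 3 matches Theorem 2 up to a factor $O(\ell\Lambda)$.

### 5.2 SAMPLING MECHANISM FOR ARBITRARY CRITERIA

Without convexity, regularization does not stabilize the minimizer. The ordinary exponential mechanism does not help either. The set $U$ has dimension $n-1$ when $\kappa>1$, so the usual error bound is of order at least $n\Delta/\epsilon\ge1$.

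However, the learner sees only $N$ draws. It suffices that those draws look as if they came from good weights. We define a relaxed score and its regularized version:
$$r_D(u)=\inf_w\big\{\mathbb E\,s_D(w)+\mathrm{TV}(u^N,\mathbb E\,w^N)\big\},\qquad g_D=r_D+B\Omega.\tag{3}$$
Here $w$ ranges over finitely supported random elements of $U$. The mixture $\mathbb E\,w^N$ picks $w$ once and then makes all $N$ draws from it. We have $\inf s_D\le r_D\le s_D$, and $g_D$ has sensitivity $\Delta$.

Put $\zeta=\epsilon/(44\sqrt{N\Lambda})$. Call a subset of $U$ *separated* if its points have pairwise Hellinger distances greater than $\zeta$. Since $U$ is compact, separated sets have bounded size. For each integer $t$, fix a separated set of **maximum cardinality**
$$X_t(D)\subseteq\{u\in U:g_D(u)\le t\Delta\}.$$
The sampler chooses a pair $(t,u)$ with $u\in X_t(D)$ from the lowest nonempty levels, with probability proportional to $e^{-\epsilon t/4}$. Algorithm 1 in Appendix B gives the details.

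### 5.3 PRIVACY ANALYSIS OF THE GENERAL SAMPLER

The candidate sets depend on the data. The first lemma shows that they can still be matched across neighbors.

**Lemma 1 (Matching)** *For neighbors $D,D'$ and every $t$, there is an injection $\phi_t:X_t(D)\to X_{t+1}(D')$ with $H(u,\phi_t(u))\le\zeta$ for all $u$.*

The second lemma bounds the number of good candidates independently of $n$. If there were too many, some average of them would lower $B\Omega$ by more than it raised $r_D$.

**Lemma 2 (Few Near-Minimizers)** *If $X\subseteq U$ is separated and $g_D\le\inf g_D+B\zeta^2/16$ on $X$, then $|X|\le e^k$, where $k=18N^2\ell/(B^2\zeta^2)$.*

**Theorem 4 (Arbitrary Scores)** *Let $s_D$ be any score whose sensitivity satisfies*
$$\frac\kappa n\le\Delta\le\Delta_*:=10^{-11}\,\frac{\alpha^3\epsilon^5}{N^4\ell^4\Lambda^2}.$$
*Then Algorithm 1 is $(\epsilon,\delta)$-safe for $N$ draws. For every $D$ and every possible output $u$, there is a finitely supported random $w\in U$ with*
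$$\big(\mathbb E\,s_D(w)-\inf s_D\big)+\mathrm{TV}(u^N,\mathbb E\,w^N)<\alpha.\tag{4}$$

The proofs are in Appendices A.4 and A.5.

**Remark 4** For any criterion, the hypothesis holds once $n\ge10^{11}\kappa\ell^4\Lambda^2N^4/(\alpha^3\epsilon^5)$. Privacy holds on all datasets, feasible or not. The fairness guarantee (4) concerns the law of the draws, and $u$ itself need not be nearly fair when the criterion is nonconvex.

## 6 APPLICATIONS

### 6.1 FAIRNESS OF THE TRAINING DISTRIBUTION

Prescribed group shares and prescribed label rates are linear constraints on a distribution. Theorem 3 enforces them for any family of overlapping groups, even an infinite one. Independence of the label and a protected attribute, given other attributes, is a nonconvex constraint. It is covered by the next result.

**Corollary 1 (Fair Batches)** *Let $\mathcal C$ be any criterion, and suppose $\kappa N/n\le\Delta_*$. There is a sampler that is $(\epsilon,\delta)$-safe for $N$ draws and has the following property. On every feasible dataset, the law of the draws is within total variation distance $\alpha$ of a mixture of laws $Q^N$ with $Q\in\mathcal C$.*

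*Proof.* Apply Theorem 4 to $N$ times the score (2). For each value of $w$, choose a nearly closest $Q\in\mathcal C$ and use $\mathrm{TV}(P_{w,D}^N,Q^N)\le N\,\mathrm{TV}(P_{w,D},Q)$. The strict inequality in (4) absorbs the approximation. Finally, average over $u$. ∎

Thus, if a private learner's output has some property with probability at least $1-\beta$ under every fair distribution, it has that property with probability at least $1-\beta-\alpha$ on the resampled data.

### 6.2 FAIRNESS OF THE PRIVACY COST

Let $M$ be any $(1,\delta)$-DP learner on $N$ records, and let $M_0$ be any non-private learner on $N$ records. Fix groups $S_1,\dots,S_K\subseteq\mathcal Z$, which may overlap, and an integer $m\ge1$. Let $\mathrm{acc}_a(\theta;D)$ be the number of records of $D$ in $S_a$ that $\theta$ classifies correctly, divided by the larger of $m$ and the size of the group in $D$. This is the usual accuracy for groups with at least $m$ records. The privacy cost of group $a$ under weights $u$ is
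$$\pi_a(u;D)=\mathbb E\,\mathrm{acc}_a(\theta_0;D)-\mathbb E\,\mathrm{acc}_a(\theta_u;D).$$
Here $M_0$ trains $\theta_0$ on $N$ uniform draws from $D$, and $M$ trains $\theta_u$ on $N$ draws from $P_{u,D}$.

Let $\Phi:\mathbb R^K\to\mathbb R$ be convex and 1-Lipschitz in the maximum norm. Examples are the worst cost $\max_a\pi_a$ and half the privacy cost gap, $\frac12\max_{a,b}|\pi_a-\pi_b|$.

**Corollary 2 (Nearly Optimal Fairness-Aware Sampling)** *If $4/m+2\kappa N/n\le\Delta_*$, there is a sampler for which training with $M$ is $(\epsilon,2\delta)$-DP and, on every dataset,*
$$\Phi\big(\mathbb E_u\,\pi(u;D)\big)\le\min_{v\in U}\Phi\big(\pi(v;D)\big)+\alpha.$$

*Proof.* Take $s_D(u)=\Phi(\pi(u;D))$. Replacing a record changes each accuracy by at most $2/m$, and each learner draws that record with probability at most $\kappa N/n$. So the sensitivity is at most $4/m+2\kappa N/n$. Accuracies lie in $[0,1]$, so for $u,w$ as in (4),
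$$\|\pi(u;D)-\mathbb E\,\pi(w;D)\|_\infty\le\mathrm{TV}(u^N,\mathbb E\,w^N).$$
The Lipschitz property and convexity of $\Phi$ give $s_D(u)\le\min s_D+\alpha$. Average over $u$ and use convexity again. ∎

## 7 CONCLUSION

We showed that fairness-aware sampling probabilities need not be published for training to remain private. Convex criteria allow a number of draws that is linear in the dataset size, and our bound is optimal up to logarithms in the range of Theorem 2. Arbitrary criteria allow order $n^{1/4}$ draws. We do not know whether the exponent $1/4$ can be raised to $1$. The general sampler is not computationally efficient, we have not optimized constants, and we report no experiments.

## A THEORETICAL RESULTS

### A.1 PROOF OF THEOREM 1

Put $h^2=\epsilon^2/(121\Lambda)$ and $\lambda=11\Lambda/(4\epsilon)\ge1$. Then $6\lambda h^2=3\epsilon/22$ and $\lambda^2h^2=\Lambda/16$. Fix an event $E$ of the releases. By symmetry, it suffices to bound $\Pr_P(E)$.

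**Step 1: an intermediate source.** Fix a round and a history, and write $P,Q$ for the two sources. Let
$$\nu=\sum_z\big(P(z)-(1+1/\lambda)Q(z)\big)_+\le\mathrm{TV}(P,Q).$$
At any point where $P>(1+1/\lambda)Q$,
$$\frac{P-Q}{(\sqrt P-\sqrt Q)^2}=\frac{\sqrt P+\sqrt Q}{\sqrt P-\sqrt Q}\le\lambda\big(\sqrt{1+1/\lambda}+1\big)^2\le6\lambda.$$
Hence $\nu\le6\lambda h^2/N=\bar\nu$, where $\bar\nu=3\epsilon/(22N)$. Define
$$R=\min\{P,(1+1/\lambda)Q\}+\frac{\nu}{\mathrm{TV}(P,Q)}(Q-P)_+,$$
with $R=P$ if $P=Q$. This is a probability distribution that lies pointwise between $P$ and $Q$. It satisfies
$$\mathrm{TV}(P,R)\le\bar\nu,\qquad R\le(1+1/\lambda)Q,\qquad H^2(R,Q)\le h^2/N.$$

**Step 2: from $P$ to $R$.** Let $a_i$ be the probability of $E$ when the first $i$ draws use $R$ and the rest use $P$. Condition on the releases before the round containing draw $i$, and on the other draws of that round. Let $f(z)$ be the probability of $E$ when draw $i$ equals $z$.

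Later rounds depend on this draw only through a $(1,\delta)$-DP release. So $\sup f\le e\inf f+\delta$, and
$$\mathbb E_Pf\le\mathbb E_Rf+\bar\nu(\sup f-\inf f)\le(1+(e-1)\bar\nu)\,\mathbb E_Rf+\bar\nu\delta.$$
Thus $a_{i-1}\le(1+(e-1)\bar\nu)a_i+\bar\nu\delta$. Since $(e-1)N\bar\nu\le\epsilon/4$, iteration gives
$$\Pr\nolimits_P(E)\le e^{\epsilon/4}\big(\Pr\nolimits_R(E)+3\delta/22\big).\tag{5}$$

**Step 3: from $R$ to $Q$.** The ratio $L=R/Q$ lies in $[0,1+1/\lambda]$ and has $\mathbb E_QL=1$. Also,
$$\mathbb E_Q(L-1)^2=\mathbb E_Q(\sqrt L-1)^2(\sqrt L+1)^2\le6h^2/N.$$
On $[0,1+1/\lambda]$, the second derivative of $x^{\lambda+1}$ is at most $e\lambda(\lambda+1)\le2e\lambda^2$. Taylor's theorem gives
$$\mathbb E_RL^\lambda=\mathbb E_QL^{\lambda+1}\le1+6e\lambda^2h^2/N\le e^{17\Lambda/(16N)}.$$
This holds after every history. The likelihood ratio of all draws and releases together is the product $\prod_iL_i$ over the draws. By iterated conditioning and Markov's inequality,
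$$\Pr\nolimits_R\Big(\prod_iL_i>e^{3\epsilon/4}\Big)\le e^{17\Lambda/16-3\lambda\epsilon/4}=e^{-\Lambda}=\delta/2.$$
So $\Pr_R(E)\le e^{3\epsilon/4}\Pr_Q(E)+\delta/2$. Substitute this into (5) and use $e^{1/4}(1/2+3/22)<1$. ∎

### A.2 PROOF OF THEOREM 2

**The criterion.** Let $m$ be a power of two with $\omega:=m\kappa/n\in(1/8,1/4]$. Let $L=\lceil400\alpha n/\kappa\rceil$. The assumptions give $L\le401\alpha n/\kappa\le m$. Inner products and norms on $\mathbb R^m$ are averages over the coordinates. Take $L$ rows $a_1,\dots,a_L\in\{\pm1\}^m$ of a Hadamard matrix, which are then orthonormal. For $b\in\{\pm1\}^L$, put $f_b=\sum_jb_ja_j$.

The set $\mathcal Z$ consists of carrier records $(r,\sigma)$, bit records $[j,\sigma]$ and a filler record, where $r\in[m]$, $j\in[L]$ and $\sigma=\pm1$. The dataset $D_b$ contains each carrier once, each $[j,b_j]$ once, and fillers in the remaining positions. Flipping one coordinate of $b$ gives a neighbor.

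Let $Q_b$ put mass $\kappa/n$ on each $[j,b_j]$ and each $(r,\operatorname{sgn}f_b(r))$, with $\operatorname{sgn}0=1$. It puts the rest on the filler. There are at least $n-3m\ge n/\kappa$ fillers in $D_b$, so $Q_b=P_{u,D_b}$ for some $u\in U$. Let $\mathcal C$ be the convex hull of all $Q_b$. Every $D_b$ is feasible.

**Fair weights correlate with the bits.** For a distribution $W$, put $x_W(r)=\frac n\kappa(W(r,+1)-W(r,-1))$. Take $W=P_{u,D_b}$ and $\eta=s_{D_b}(u)$. Let $Q=\mathbb E_{b'}Q_{b'}$ be a closest point of $\mathcal C$. Both $x_W$ and $x_Q$ take values in $[-1,1]$.

The distribution $W$ gives no mass to the records $[j,-b_j]$. So the Hamming distance $d$ satisfies $\mathbb E_{b'}d(b,b')\le\eta n/\kappa$. Since $\|f_b-f_{b'}\|_1\le\|f_b-f_{b'}\|_2=2\sqrt{d(b,b')}$,
$$\langle f_b,x_Q\rangle=\mathbb E_{b'}\langle f_b,\operatorname{sgn}f_{b'}\rangle\ge\|f_b\|_1-2\,\mathbb E_{b'}\|f_b-f_{b'}\|_1\ge\|f_b\|_1-4\sqrt{\eta n/\kappa}.$$
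Moreover, $\|x_W-x_Q\|_2^2\le2\|x_W-x_Q\|_1\le4\eta/\omega\le32\eta$, and $\|f_b\|_2=\sqrt L$.

Now draw $b$ uniformly and run the sampler, so that $\mathbb E\eta\le\alpha$. Each $f_b(r)$ has second moment $L$ and fourth moment at most $3L^2$. Hölder's inequality gives $\mathbb E\|f_b\|_1\ge\sqrt{L/3}$. Therefore
$$\mathbb E\langle f_b,x_W\rangle\ge\sqrt L\,\big(3^{-1/2}-0.2-\sqrt{32\alpha}\big)\ge0.3\sqrt L.$$

**A private learner detects the correlation.** Let $\varphi_j(r,\sigma)=\sigma a_j(r)$ on carriers, and let $\varphi_j=0$ elsewhere. Let $Y_j$ be the sum of $\varphi_j$ over the $N$ draws, plus Laplace noise of scale $2$. For each fixed $j$, releasing $Y_j$ is a $(1,0)$-DP mechanism on the batch. We have $\mathbb E_W\varphi_j=\omega\langle a_j,x_W\rangle$ and, by Bessel's inequality, $\sum_j\langle a_j,x_W\rangle^2\le1$. Hence
$$\sum_j\mathbb E\,b_jY_j\ge0.3N\omega\sqrt L,\qquad\sum_j\mathbb E\,Y_j^2\le(N+8)L+N^2\omega^2.\tag{6}$$

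Let $\rho_j=\mathbb E[b_j\mid Y_j,b_{-j}]$. Given $b_{-j}$, the two conditional laws of $Y_j$ have densities $1\pm\rho_j$ with respect to their average. By safety, they are $(\epsilon,2\delta)$-indistinguishable. We also have the identity
$$(1+\rho)-e^\epsilon(1-\rho)=(1+e^\epsilon)\big(\rho-\tanh(\epsilon/2)\big).$$
Applying it to $\pm\rho_j$ gives $\mathbb E(|\rho_j|-\epsilon/2)_+\le2\delta$. Since $|\rho_j|\le1$, it follows that $\mathbb E\rho_j^2\le\epsilon^2/4+4\delta\le\epsilon^2$.

Thus $\mathbb E\,b_jY_j=\mathbb E\,\rho_jY_j\le\epsilon(\mathbb E\,Y_j^2)^{1/2}$. Cauchy–Schwarz and (6) give
$$0.09N^2\omega^2\le\epsilon^2(9NL+N^2\omega^2).$$
With $\epsilon\le1/5$ and $\omega>1/8$, this yields $N\le11520\,\epsilon^2L\le5\cdot10^6\alpha\epsilon^2n/\kappa$. ∎

### A.3 PROOF OF THEOREM 3

The function $G_D=s_D+B\Omega$ is continuous and strictly convex on $U$, so it has a unique minimizer. The score bound follows from $0\le B\Omega\le\alpha$.

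Let $u,u'$ be the minimizers for neighbors $D,D'$, and let $v=(u+u')/2$. Then
$$\Omega(u)+\Omega(u')-2\Omega(v)=\mathrm{KL}(u\|v)+\mathrm{KL}(u'\|v)\ge H^2(u,v)+H^2(u',v)\ge\tfrac12H^2(u,u').$$
By minimality of $u$ and convexity of $s_D$,
$$2G_D(u)\le2G_D(v)\le G_D(u)+G_D(u')-\tfrac B2H^2(u,u').$$
Add the same inequality with the roles of $(D,u)$ and $(D',u')$ exchanged. This gives
$$BH^2(u,u')\le(s_D-s_{D'})(u')-(s_D-s_{D'})(u)\le2\Delta.$$
By (1) and $\kappa/n\le\Delta$,
$$H^2(P_{u,D},P_{u',D'})\le\big(2\sqrt{\ell\Delta/\alpha}+\sqrt{2\Delta}\big)^2\le12\ell\Delta/\alpha.$$
The bound holds for each score, and hence after every history. Theorem 1 applies because $12\cdot121\le1500$. ∎

### A.4 PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1.** For $Y\subseteq X_t(D)$, let $\Gamma(Y)$ be the set of points of $X_{t+1}(D')$ at distance at most $\zeta$ from some point of $Y$. The union
$$\big(X_{t+1}(D')\setminus\Gamma(Y)\big)\cup Y$$
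is disjoint and separated, and $g_{D'}\le(t+1)\Delta$ on it. Since $X_{t+1}(D')$ has maximum cardinality, $|\Gamma(Y)|\ge|Y|$. Hall's marriage theorem gives the injection. ∎

**Proof of Lemma 2.** Let $T=\lceil16N/(B^2\zeta^2)\rceil$. Since $2\kappa^{TN}\le e^k$, it suffices to derive a contradiction from $|X|\ge2\kappa^{TN}$.

Draw $w$ uniformly from $X$, and then draw indices $Y_1,Y_2,\dots$ independently from $w$. Define
$$m_j=\mathbb E[w\mid Y_1,\dots,Y_j]\in U,\qquad I_j=\mathbb E\,\mathrm{KL}(w\|m_j)=\mathbb E\,\Omega(w)-\mathbb E\,\Omega(m_j).$$
The sequence $m_j$ is a martingale and $\Omega$ is convex, so $I_j$ is nonincreasing.

*Step 1: $I_j$ stays large.* Every member of $U$ gives each sequence of $j$ indices probability at most $(\kappa/n)^j$. There are $n^j$ sequences, so any guess of $w$ from $Y_1,\dots,Y_j$ is correct with probability at most $\kappa^j/|X|$. For $j\le TN$, this is at most $1/2$.

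At most one point of $X$ lies within distance $\zeta/2$ of $m_j$. Taking it as the guess shows that $H(w,m_j)>\zeta/2$ with probability at least $1/2$. Hence
$$I_j\ge\zeta^2/8\qquad(0\le j\le TN).\tag{7}$$

*Step 2: dependence among the next draws.* Let $P_j=\mathbb E[w^N\mid Y_1,\dots,Y_j]$ be the conditional law of the next $N$ indices. Each of its marginals is $m_j$. So, writing $\mu$ for the uniform law on $[n]$,
$$\mathrm{KL}(P_j\|m_j^N)=\mathrm{KL}(P_j\|\mu^N)-N\Omega(m_j).$$
The chain rule gives $\mathbb E\,\mathrm{KL}(P_j\|\mu^N)=\sum_{i=0}^{N-1}\mathbb E\,\Omega(m_{j+i})$. Therefore
$$\mathbb E\,\mathrm{KL}(P_j\|m_j^N)=\sum_{i=0}^{N-1}(I_j-I_{j+i})\le N(I_j-I_{j+N}).\tag{8}$$

*Step 3: $I_j$ must decrease.* For each point of $X$, take a nearly optimal random element in (3). Mix these elements with the posterior probabilities of $w$. Convexity of total variation and the triangle inequality give
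$$r_D(m_j)\le\mathbb E[r_D(w)\mid Y_1,\dots,Y_j]+\mathrm{TV}(m_j^N,P_j).$$
Add $B\Omega(m_j)$, take expectations, and apply Pinsker's inequality with (8):
$$\inf g_D\le\mathbb E\,g_D(m_j)\le\inf g_D+\frac{B\zeta^2}{16}-BI_j+\sqrt{\frac N2(I_j-I_{j+N})}.$$
For $j\le(T-1)N$, (7) gives $B\zeta^2/16\le BI_j/2$. So $I_j-I_{j+N}\ge B^2I_j^2/(2N)$, and
$$\frac1{I_{j+N}}-\frac1{I_j}\ge\frac{I_j-I_{j+N}}{I_j^2}\ge\frac{B^2}{2N}.$$
Summing over $j=0,N,\dots,(T-1)N$ gives $1/I_{TN}>TB^2/(2N)\ge8/\zeta^2$. This contradicts (7). ∎

### A.5 PROOF OF THEOREM 4

Let $t_0(D)$ be the least $t$ with $X_t(D)\ne\emptyset$, and let $J=1+\lceil8k/\epsilon\rceil$. The algorithm uses the levels $t_0(D),\dots,t_0(D)+J$. We have $J+1\le9k/\epsilon$ and
$$\frac{\epsilon B\zeta^2}{144k}=\frac{\alpha^3\epsilon^5}{20736\cdot44^4\,N^4\ell^4\Lambda^2}\ge\Delta_*.$$
It follows that
$$(J+1)\Delta\le B\zeta^2/16,\qquad 2\kappa/n\le\zeta^2.\tag{9}$$

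**Fairness.** Level $t_0-1$ is empty, so $\inf g_D\ge(t_0-1)\Delta$. By (9), every candidate $u$ satisfies
$$g_D(u)\le\inf g_D+B\zeta^2/16.\tag{10}$$
Also, $r_D\le g_D$ and $\inf g_D\le\inf s_D+\alpha/2$. So $r_D(u)<\inf s_D+\alpha$, which gives (4).

**The top levels are rare.** By (10) and Lemma 2, each level in use has at most $e^k$ candidates. The lowest level has at least one. The two highest levels therefore have total probability at most
$$2e^{k-\epsilon(J-1)/4}\le2e^{-k}\le\delta/2,$$
where we used $k\ge2\Lambda$. Call the remaining levels *low*.

**Privacy.** Let $D,D'$ be neighbors. Let $Z=\sum_te^{-\epsilon t/4}|X_t(D)|$, summed over the levels in use, and define $Z'$ likewise for $D'$. Since $|t_0(D)-t_0(D')|\le1$, the level $t+1$ is in use for $D'$ whenever $t$ is low for $D$. The same holds with the datasets exchanged. Lemma 1, applied from $D'$ to $D$, thus gives
$$(1-\delta/2)Z'\le e^{\epsilon/4}Z.\tag{11}$$

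Fix a training procedure and an event. Let $f(u)$ and $f'(u)$ be its probabilities under the sources $P_{u,D}$ and $P_{u,D'}$. Let $p$ and $p'$ be its overall probabilities on $D$ and $D'$. For $u\in X_t(D)$, (1) and (9) give
$$H(P_{u,D},P_{\phi_t(u),D'})\le2\zeta=\frac{\epsilon/2}{11\sqrt{N\Lambda}}.$$
By Theorem 1, $f(u)\le e^{\epsilon/2}f'(\phi_t(u))+\delta$. Sum over the low levels, and use that each $\phi_t$ is injective:
$$p\le\frac\delta2+\frac1Z\sum_{t\text{ low}}e^{-\epsilon t/4}\sum_{u\in X_t(D)}f(u)\le\frac{3\delta}2+e^{3\epsilon/4}\frac{Z'}Z\,p'.$$
Multiplying by $1-\delta/2$ and applying (11) gives $(1-\delta/2)p\le3\delta/2+e^\epsilon p'$. Since $p\le1$, we conclude that $p\le e^\epsilon p'+2\delta$. ∎

## B ALGORITHM

**Algorithm 1** Secret sampling for an arbitrary score

**Input:** dataset $D$, score $s_D$ with sensitivity $\Delta$, cap $\kappa$, number of draws $N$, parameters $\alpha,\epsilon,\delta$

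**Output:** secret sampling probabilities $u$

1. Set $B=\alpha/(2\ell)$, $\zeta=\epsilon/(44\sqrt{N\Lambda})$, $k=18N^2\ell/(B^2\zeta^2)$ and $J=1+\lceil8k/\epsilon\rceil$.
2. Define $g_D$ by (3). Let $t_0$ be the least integer $t$ for which $\{g_D\le t\Delta\}$ is nonempty.
3. For $t=t_0,\dots,t_0+J$, let $X_t(D)$ be a largest separated subset of $\{g_D\le t\Delta\}$.
4. Choose a pair $(t,u)$ with $u\in X_t(D)$, with probability proportional to $e^{-\epsilon t/4}$.
5. Give the training procedure $N$ independent draws from $P_{u,D}$. Release only the outputs of that procedure.
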